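# When One Stone Is Not Enough: The Privacy–Communication–Convergence Trade-off in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client in distributed learning must keep its messages short and its samples private. The BQ-SGD theorem of Yan, Li, Wu and Song bounds the convergence error under both constraints, at a cost polynomial in the dimension $d$ and without a converse. We prove a sharper theorem in terms of the ratio $s\le d$ between the $\ell_1$ and $\ell_\infty$ clipping thresholds. With $n$ samples, $B$ bits and privacy level $\epsilon$ per client, the error is governed by $s^2/B+ks/(n\epsilon B)+ks/(n\epsilon)^2$, where $k\le d$ is an effective dimension. When $s$ and the number of clients are large enough, the resulting rate for smooth nonconvex objectives is optimal up to logarithms among all interactive protocols. The middle term shows that the two constraints together can cost polynomially more than either one alone.

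**Index Terms:** Distributed Learning, Quantization, Differential Privacy, Lower Bounds

## I. Introduction

Clients that train a model together face two limits. Their uplinks carry few bits, and their messages must not expose individual samples. Yan et al. [1] meet both limits with one quantizer, and their main theorem bounds the privacy loss, communication cost and convergence error of the resulting algorithm, BQ-SGD.

Two questions remain. What is the best possible trade-off? And can the dimension be replaced by the smaller quantity $s=\|\nabla l\|_1/C$, where $C$ is the clipping threshold? The experiments of [1] make this replacement without proof.

We answer these questions in terms of
$$V(k)=\underbrace{\frac{s^2}{B}}_{\text{communication}}+\underbrace{\frac{ks}{n\epsilon B}}_{\text{interaction}}+\underbrace{\frac{ks}{n^2\epsilon^2}}_{\text{privacy}}.\tag{1}$$
A **H**ashing aided **Q**uantization (HQ) scheme attains variance $C^2V(d)$ up to logarithms, which is optimal at low bit rates. The resulting algorithm, HQ-SGD, also has a convergence bound that depends on $d$ only logarithmically (Theorem 1).

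Our main converse (Theorem 2) matches this convergence rate. It allows arbitrary interaction, biased messages and unlimited local computation, and it includes the dense case $s=d$.

## II. Related Work

Private quantizers include the binomial mechanism [2] and the ternary mechanism [3]. For mean estimation with one sample per client, the stricter of the two constraints determines the error [4], [5]; see [6] for a recent scheme. Salgia et al. [7] study the three-way trade-off for convex losses by reduction to many mean estimation problems. For nonconvex losses, SoteriaFL [8] combines privacy with compression. Lowy et al. [9] obtain faster rates without compression when every sample loss is smooth. As in [1], we assume only that the average loss is smooth.

Sparse data have also been studied. With a trusted server and no bit constraint, Ghazi et al. [10] reach gradient norm $\tilde O(s^{1/8}(n\epsilon)^{-1/4})$. For a single release of $n$ items, $\tilde O(n)$ bits give optimal private accuracy [11], and randomized response can be compressed to about $n\epsilon$ bits [12]. Our tight interaction term and our converse for nonconvex convergence are, to our knowledge, new.

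HQ combines cross-polytope sampling [13], local hashing [14], [11] and the projection mechanism [15], [10]. Its privacy is tracked by moments as in [16]. The converse builds on Fisher information bounds for bits [17] and for privacy [18], on hide-and-seek instances [19], and on gated chain functions [20].

## III. Problem Formulation

Client $i\in[N]$ has weight $p_i$, with $\sum_ip_i=1$, and a dataset $D^{(i)}$ of $n_i$ samples. The objective is
$$F(\theta)=\sum_{i=1}^N\frac{p_i}{n_i}\sum_{\xi\in D^{(i)}}l(\theta;\xi),\qquad\theta\in\mathbb R^d.$$

**Assumption 1 (Bounded gradients).** For an integer $s\in[d]$ and all $\theta,\xi$, we have $\|\nabla l(\theta;\xi)\|_\infty\le C$ and $\|\nabla l(\theta;\xi)\|_1\le sC$.

**Assumption 2 (Smoothness).** $F$ is $\nu$-smooth and $F(0)-\inf F\le\Delta$.

For $s=d$, Assumption 1 only says that $\ell_\infty$ clipping is inactive. The convergence proof of [1] likewise treats clipping as unbiased. That proof also assumes that every client's gradient is unbiased for $\nabla F$, whereas our clients may be arbitrarily heterogeneous.

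**Definition 1 (Private protocol).** At each step one client sends one bit, computed from its dataset, its private coins, the public coins and all earlier bits. The public coins and earlier bits determine the speaker and, at the end, the output $\hat\theta$. Client $i$ sends at most $B_i$ bits in total.

Let $Y$ consist of the public coins and the transcript. The protocol is $(\epsilon_i,\delta_i)$-private for client $i$ if
$$\Pr\{Y\in O\}\le e^{\epsilon_i}\Pr\{Y'\in O\}+\delta_i$$
for every event $O$, where $Y'$ results from replacing one sample of $D^{(i)}$. This must hold for all datasets satisfying Assumption 1.

These budgets cover the whole run, so $B_i$ corresponds to $Td\bar b^{(i)}$ in [1]. We take $\epsilon_i\le1$ and $\delta_i\le1/e$. Write $\lambda_i=\ln(1/\delta_i)$ and $\lambda_0=\lceil\log_2 2d\rceil$, and let $V_i$ be (1) with the parameters of client $i$. The index is dropped when it is not needed.

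## IV. Hashing Aided Quantization

### A. HQ scheme

Fix $M\in[d]$. A client produces one symbol in $[M]\times\{\pm1\}$ as follows.

**Step 1: Norm Clipping.** Draw a uniform sample from the dataset and set
$$g=\nabla l\,/\max\{1,\ \|\nabla l\|_\infty/C,\ \|\nabla l\|_1/(sC)\}.$$

**Step 2: Coordinate Sampling.** Select coordinate $j$ with probability $|g_j|/(2sC)$. With the remaining probability, which is at least $1/2$, select nothing.

**Step 3: Hashing.** Fresh public coins give independent uniformly random maps $h:[d]\to[M]$ and $\sigma:[d]\to\{\pm1\}$. If $M=d$, use $h(j)=j$ and $\sigma\equiv1$ instead. Send $(h(j),\sigma(j)\,\mathrm{sgn}\,g_j)$ if $j$ was selected, and a uniform symbol otherwise.

The server decodes the symbol $(a,b)$ as the vector $\hat g$ with entries $\hat g_j=2sC\,b\,\sigma(j)\mathbf 1\{h(j)=a\}$.

### B. Noise and privacy guarantee of HQ scheme

**Proposition 1 (HQ noise).** Let $\bar g$ be the client's mean clipped gradient. Then $\hat g=g'+g''$, where the two parts have disjoint supports and:

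- $\mathbb Eg'=\bar g$ and $\|g'\|\le2sC$;
- each entry of $g''$ is symmetric on $\{0,\pm2sC\}$ and is nonzero with probability at most $1/M$;
- $g''=0$ if $M=d$.

**Lemma 1 (HQ privacy).** A sequence of $R$ symbols, computed at adaptively chosen points, is $(\epsilon,\delta)$-private together with its hashes if
$$M\le\frac{sn\epsilon}{8\lambda}\qquad\text{and}\qquad RM\le\frac{sn^2\epsilon^2}{32\lambda}.$$

The proofs are in Appendices A and B.

*Remark 1.* The second condition is the usual cost of composition. The first limits the alphabet however few symbols are sent, and it produces the interaction term.

### C. Algorithm Description

For $T$ iterations, client $i$ uses
$$r_i=\Big\lfloor\frac1T\min\Big\{\frac{B_i}{\lambda_0},\frac{sn_i^2\epsilon_i^2}{32\lambda_i}\Big\}\Big\rfloor,\qquad M_i=\Big\lfloor\min\Big\{d,\frac{sn_i\epsilon_i}{8\lambda_i},\frac{sn_i^2\epsilon_i^2}{32\lambda_iTr_i}\Big\}\Big\rfloor.\tag2$$
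We call $T$ *feasible* if all $r_i,M_i\ge1$, that is, if every client can afford one symbol per iteration.

**Algorithm 1 (HQ-SGD).** Set $\theta_0=0$. For $t=0,\dots,T-1$:

1. Client $i$ sends $r_i$ independent HQ symbols at $\theta_t$, using $M_i$ buckets.
2. The server averages the decoded symbols of client $i$ into $\hat g_t^{(i)}$.
3. It computes the Euclidean projection $\tilde g_t$ of $\sum_ip_i\hat g^{(i)}_t$ onto $\{g:\|g\|_1\le sC\}$.
4. It broadcasts $\theta_{t+1}=\theta_t-\eta\tilde g_t$.

### D. Performance Analysis

**Theorem 1 (Performance of HQ-SGD).** Let Assumptions 1 and 2 hold, let $T$ be feasible, and let $\eta\le1/\nu$.

**Privacy:** The whole run is $(\epsilon_i,\delta_i)$-private for client $i$.

**Communication:** Client $i$ sends at most $B_i$ bits.

**Convergence:**
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{2\Delta}{T\eta}+512\,\lambda_0TC^2\sum_{i=1}^Np_i^2\lambda_iV_i(d).\tag3$$
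If the clients have equal weights, sizes and budgets, then for every real $k\in[1,d]$ the last term may be replaced by
$$O\Big(\frac{\lambda\lambda_0^2\,TC^2V(k)}{N}+\frac{s^2C^2}{k}\Big).\tag4$$

From now on, weights, sizes and budgets are equal. Define $\alpha>0$ and the *effective dimension* $k$ by
$$\alpha^4=\frac{\nu\Delta C^2}{N}V(k),\qquad k=\min\Big\{d,\frac{s^2C^2}{\alpha^2}\Big\}.\tag5$$
The solution is unique by monotonicity. Suppose that $\alpha^2\le\min\{\nu\Delta,sC^2\}$ and that $T=\lceil\nu\Delta/\alpha^2\rceil$ is feasible. Take $\eta=1/\nu$, and apply (3) if $k=d$ and (4) otherwise. A uniformly random iterate then satisfies
$$\mathbb E\|\nabla F(\hat\theta)\|^2=O(\lambda\lambda_0^2\,\alpha^2).$$
The next theorem shows that only the logarithms can be improved.

**Theorem 2 (Converse for all protocols).** There is an absolute constant $K$ for which the following holds with $\Lambda=\ln^K(10NnBd)$. Suppose $n\epsilon\ge1$, $\delta\le1/(3nd^2)$, and
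$$\alpha^2\le\nu\Delta,\qquad s\ge\Lambda\frac{\nu\Delta}{\alpha^2}\max\Big\{1,\frac{\nu\Delta}{C^2}\Big\},\qquad N\ge\Lambda\frac{s^2C^2}{k\alpha^2}.\tag6$$
Then for every $(\epsilon,\delta)$-private protocol with $B$ bits per client, some instance satisfying Assumptions 1 and 2 has
$$\mathbb E\|\nabla F(\hat\theta)\|^2\ge\alpha^2/\Lambda.$$

For $C=\nu=\Delta=1$, the condition on $s$ asks that it exceed the number of descent steps by the factor $\Lambda$. The condition on $N$ reads $N\ge\Lambda$ when $k<d$. It also holds whenever $B\le k\nu\Delta/(\Lambda\alpha^2)$, which is the regime of less than one bit per effective coordinate and step.

The quantizer itself is optimal up to logarithms for every $s$.

**Proposition 2 (Converse for quantizers).** Suppose $n\epsilon\ge1$, $\delta\le1/(3nd)$ and $B\le d/72$. Every $(\epsilon,\delta)$-private $B$-bit scheme that estimates a client's mean gradient without bias has worst-case variance $\Omega(C^2V(d))$.

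The proofs are in Appendices C–E. We now discuss the consequences.

• **Comparison with BQ-SGD.** Take $s=d$. To reach $(\epsilon,\delta)$ overall, the theorem of [1] needs per-iteration parameters of at most $\epsilon/\sqrt{2T}$ and $\delta/T$. With batch size $L$, its quantization error is then $\Omega(C^2d^3L^2T^3/(n^4\epsilon^2\delta^2))$. The privacy term of (3) is smaller by the factor $Nd(LT/n\delta)^2$, up to logarithms.

• **Comparison with later schemes.** At $s=d$, the order of (3) is within reach of known dense quantizers, and the new part is Theorem 2. For $s\ll d$, schemes that use only the bound $\|\nabla l\|^2\le sC^2$ pay $ds/B$ for communication. The corresponding terms of $V(d)$ are smaller by the factor $\min\{d/s,n\epsilon\}$.

• **Dimension-free convergence.** When $k<d$, (5) gives
$$\alpha^2\asymp sC\sqrt{\frac{\nu\Delta}{NB}}+s\Big(\frac{\nu\Delta C^4}{Nn\epsilon B}\Big)^{1/3}+s\Big(\frac{\nu\Delta C^4}{Nn^2\epsilon^2}\Big)^{1/3}.\tag7$$
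For $N=1$, $sC^2=\nu\Delta=1$ and enough bits, HQ-SGD reaches gradient norm $\tilde O(s^{1/6}(n\epsilon)^{-1/3})$. Under Assumption 1 this improves the exponent $1/4$ of [10].

• **Trade-off between privacy and communication.** The interaction term dominates exactly when $B<n\epsilon<k/s$. For example, take $s=C=\epsilon=1$, $d=n^{3/2}$ and $B=\sqrt n$. Either constraint alone permits variance $\tilde O(n^{-1/2})$, by Gaussian noise or by coordinate sampling. Together they force variance $\Omega(1)$.

The gap persists for learning. Take $C=\nu=\Delta=\epsilon=1$, $d=s^3$, $n=s$, $B=s^{1/2}$ and $N=s^{7/4}$. Then (6) holds for large $s$, and the three terms of (7) are $s^{-1/8}$, $s^{-1/12}$ and $s^{-1/4}$.

## V. Conclusion

Under (6) and feasibility, equation (5) gives the optimal convergence rate of private, communication-limited learning up to logarithms. For sparse gradients, privacy makes each bit less useful. The converse uses heterogeneous clients, and only their average loss is $\nu$-smooth. It does not settle the cases of identical clients, individually $\nu$-smooth losses, or parameters outside (6).

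## Appendix

By rescaling the losses, we take $C=1$ throughout.

### A. Proof of Proposition 1

If $M=d$, a selected coordinate $j$ decodes to $2s\,\mathrm{sgn}(g_j)\mathbf e_j$, and a uniform symbol decodes to a centered vector of norm $2s$. Take $g'=\hat g$.

If $M<d$, let $g'=2s\,\mathrm{sgn}(g_j)\mathbf e_j$ when $j$ is selected, and $g'=0$ otherwise. Any unselected coordinate lands in the reported bucket with probability $1/M$ and carries an independent uniform sign.

In both cases, Step 2 gives $\mathbb E[g'\mid g]=g$. ∎

### B. Proof of Lemma 1

For a clipped gradient $g$ and a symbol $y$, let
$$X_g(y)=\sum_j|g_j|\,\mathbf 1\{(h(j),\sigma(j)\,\mathrm{sgn}\,g_j)=y\}.$$
Given $g$ and the hash, $y$ has probability
$$\frac1{2M}+\frac1{2s}\Big(X_g(y)-\frac{\|g\|_1}{2M}\Big)\ge\frac1{4M}.$$
Let $P,P'$ be the symbol laws, given the hash, for two datasets that differ in one gradient, $g$ versus $\tilde g$. Then $P-P'=W/(2sn)$, where
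$$W=X_g-X_{\tilde g}-\frac{\|g\|_1-\|\tilde g\|_1}{2M}.$$

If $M<d$, then for each $y$ the variable $W(y)$ is a sum of independent terms $U_j-\mathbb EU_j$ with
$$|U_j|\le1,\qquad\sum_j\mathbb EU_j^2\le\frac{\|g\|^2+\|\tilde g\|^2}{2M}\le\frac sM.$$
If $M=d$ and $y$ is uniform, the same holds with a single term. Since $e^u\le1+u+u^2$ for $|u|\le1$, both cases give $\mathbb E\cosh(tW)\le e^{t^2s/M}$ for $|t|\le1$. The expectation is over the hash and a uniform $y$.

Let $a=4\lambda/\epsilon$ and $u=a(P-P')/P'$. We use $\sum_yP'u=0$, the inequality $e^u-1-u\le2(\cosh u-1)$, and the fact that $p(\cosh(c/p)-1)$ decreases in $p$. Since $P'\ge1/(4M)$,
$$\sum_yP'(P/P')^a\le1+2\sum_yP'(\cosh u-1)\le\frac1{2M}\sum_y\cosh\Big(\frac{2aM}{sn}W(y)\Big).$$
The first hypothesis gives $2aM/(sn)\le1$. The average over the hash is therefore at most $\exp(4a^2M/(sn^2))$, whatever the past.

Hence the likelihood ratio of the whole run has $a$-th moment at most $\exp(4a^2RM/(sn^2))\le e^{2\lambda}$ under the second dataset. By Markov's inequality, under the first dataset it exceeds $e^\epsilon$ with probability at most $e^{2\lambda-(a-1)\epsilon}\le\delta$. ∎

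### C. Proof of Theorem 1

Privacy follows from (2) and Lemma 1. Client $i$ sends $Tr_i\lceil\log_22M_i\rceil\le B_i$ bits.

Let $e_t=\tilde g_t-\nabla F(\theta_t)$. Smoothness and $\eta\le1/\nu$ give
$$F(\theta_{t+1})\le F(\theta_t)-\tfrac\eta2\|\nabla F(\theta_t)\|^2+\tfrac\eta2\|e_t\|^2.$$
After summing over $t$, it remains to bound $\mathbb E\|e_t\|^2$. Applying $\lfloor x\rfloor\ge x/2$ for $x\ge1$ to each branch of (2) gives
$$\frac{s^2}{r}\le64\lambda\lambda_0T\,V(1),\qquad\frac{s^2\,\mathbf 1\{M<d\}}{rM}\le64\lambda\lambda_0T\Big(\frac s{n\epsilon B}+\frac s{n^2\epsilon^2}\Big).\tag8$$
The $\ell_1$ ball contains $\nabla F(\theta_t)$, so projection does not increase the error. By independence and Proposition 1,
$$\mathbb E\|e_t\|^2\le4s^2\sum_i\frac{p_i^2}{r_i}\Big(1+\frac{d\,\mathbf 1\{M_i<d\}}{M_i}\Big).$$
With (8), this proves (3).

For (4), write the error before projection as $e'+e''$, following Proposition 1. The projection inequality and $\|e_t\|_1\le2s$ give
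$$\|e_t\|^2\le\langle e_t,e'+e''\rangle\le\tfrac12\|e_t\|^2+\tfrac12\|e'\|^2+2s\|e''\|_\infty.$$
Here $\mathbb E\|e'\|^2\le4s^2/(Nr)$, and $e''=0$ if $M=d$. If $M<d$, Bernstein's maximal inequality gives
$$\mathbb E\|e''\|_\infty\le2s\Big(\sqrt{\frac{2\ln2d}{NrM}}+\frac{\ln2d}{Nr}\Big)\le2s\Big(\frac1k+\frac{k\ln2d}{NrM}+\frac{\ln2d}{Nr}\Big).$$
Substituting (8) proves (4). ∎

### D. An Information Bound and Proof of Proposition 2

Let $1/q$ be an integer dividing $d'$, and let $\mu\in[-\frac12,\frac12]^{d'}$. To draw $z\sim\mathcal P_{q,\mu}$, split the coordinates into consecutive groups of size $1/q$. Independently in each group, pick a uniform coordinate $j$ and give it a random sign with mean $\mu_j$. Set all other coordinates to zero. Thus $\mathbb Ez=q\mu$ and $\|z\|_1=qd'$.

The score of a draw has entries $z_j/(1+\mu_jz_j)$. These are centered, uncorrelated and bounded by $2$. Each has absolute mean $q$ and second moment at most $4q/3$.

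**Lemma 2.** Let $Z$ consist of $m$ independent draws, with scores $S^1,\dots,S^m$ and $S=\sum_lS^l$. Let $Y$ satisfy $I(Z;Y)\le B$ nats, where $B\ge1$. Put $\Psi=\mathbb E[S\mid Y]$ and $\mathcal F=\mathbb E\|\Psi\|^2$.

1. If $m=q=1$, then $\mathcal F\le10B$.
2. If $Y$ is $(1,\delta')$-private in the draws and $md'\delta'\le1$, then $\mathcal F\le18\,mq\min\{B,m\}$.

*Proof.* Each group of each draw has one nonzero score entry. So $e^u\le1+u+u^2$ gives $\ln\mathbb Ee^{\langle t,S\rangle}\le\frac43mq\|t\|^2$ for $\|t\|_\infty\le\frac12$.

Let $E_j=\{|\Psi_j|>4mq\}$. Given $Y$, apply the Donsker–Varadhan inequality with $t_j=\Psi_j\mathbf 1_{E_j^c}/(8mq)$, and then average:
$$\Big(\frac1{8mq}-\frac1{48mq}\Big)\sum_j\mathbb E[\Psi_j^2\mathbf 1_{E_j^c}]\le B.$$
The sum is therefore at most $10mqB$. If $m=q=1$, every $E_j$ is empty, which proves part 1.

For part 2, replacing draw $l$ by an independent copy shows that $\Pr(E_j\mid z^l)\le e\Pr(E_j)+\delta'$. Hence
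$$4mq\Pr(E_j)\le\mathbb E[|\Psi_j|\mathbf 1_{E_j}]\le\sum_l\mathbb E[|S^l_j|\mathbf 1_{E_j}]\le mq\,(e\Pr(E_j)+\delta').$$
It follows that $\Pr(E_j)\le\delta'$ and $\mathbb E[|\Psi_j|\mathbf 1_{E_j}]\le4mq\delta'$. Since $|\Psi_j|\le2m$, these events add at most $8m^2qd'\delta'\le8mq$ to $\mathcal F$. Thus $\mathcal F\le18mqB$.

Finally, $\mathcal F=\sum_l\mathbb E\langle S^l,\Psi\rangle$, and $|\langle S^l,\Psi\rangle|\le4mqd'$. Apply privacy to each positive part, comparing $Y$ with the output on an independent copy of draw $l$. By Cauchy–Schwarz,
$$\mathcal F\le em\sqrt{4q\mathcal F/3}+4mq.$$
So $\mathcal F\le\frac43e^2m^2q+8mq\le18m^2q$. ∎

**Hard datasets.** Given $k\ge s$, choose parameters as follows.

- If $s^2/B$ is the largest term of $V(k)$, set $q=m=1$ and $n_0=n$.
- Otherwise set $q=1/\lfloor k/s\rfloor$, $n_0=\lfloor1/\epsilon\rfloor$ and $m=\lfloor n/n_0\rfloor$. Then $s/k\le q\le2s/k$ and $n\epsilon/2\le m\le2n\epsilon$.

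A client turns each of $m$ draws into $n_0$ identical samples, so that $mn_0\ge n/2$. Its remaining samples have zero loss. In the second case, group privacy makes the protocol $(1,3n_0\delta)$-private in the draws.

Given the public coins and all other clients' data and coins, the transcript takes at most $2^B$ values. So $I(Z;Y)\le B$ whenever the other data are independent of $Z$. For $\delta\le1/(3nd')$, Lemma 2 now gives, in both cases,
$$\mathcal F\le\min\{18mqB,\ 432\,s^2/V(k)\}.\tag9$$

**Proof of Proposition 2.** Take $k=d$ and $d'=s\lfloor d/s\rfloor\ge d/2$. Give the draw $z$ the gradient $sz/(qd')$, which satisfies Assumption 1. With $\omega=mn_0/n$, an unbiased estimate $\hat g$ has mean $\omega s\mu/d'$.

Taking the divergence at $\mu=0$ gives $\mathbb E\langle\hat g,\Psi\rangle=\omega s$, so $\mathbb E\|\hat g\|^2\ge\omega^2s^2/\mathcal F$. By (9) and $B\le d/72$, the true mean gradient satisfies
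$$\mathbb E\|\bar g\|^2=\frac{\omega^2s^2}{mqd'}\le\frac{\omega^2s^2}{2\mathcal F}.$$
Therefore $\mathbb E\|\hat g-\bar g\|^2\ge s^2/(8\mathcal F)=\Omega(V(d))$. ∎

### E. Proof of Theorem 2

The instance contains about $\nu\Delta/\alpha^2$ independent mean estimation problems, which we call levels. Solving a level reveals a short random name, and every nearly stationary point contains all the names. We show that some level receives too little information for its name to be found.

Let $X=10NnBd$. The symbols $\lesssim$ and $\gtrsim$ hide factors $\ln^{O(1)}X$ whose exponents do not depend on $K$. The constant $K$ is chosen last.

**Step 1: Parameters.** By (6), $s\ge\Lambda\max\{1,\alpha^2\}$. Hence $k\ge s$, and we take $q,m,n_0$ from Appendix D. Set
$$s_0=\lfloor s/2\rfloor,\quad k_0=s_0\lfloor k/s\rfloor\in[k/6,k/2],\quad\beta=\frac{\alpha\sqrt k}{s}\le1,\quad H=\Big\lceil\frac{10^6\nu\Delta}{\alpha^2}\Big\rceil,$$
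and let $N_0=\lfloor N/3\rfloor$ and $J=10^4$. Condition (6) gives $N\beta^2\ge\Lambda$. Also
$$N\beta^2mq\ge\Lambda/2.\tag{10}$$
This is immediate if $m=q=1$. Otherwise, (5) gives $Nn^2\epsilon^2\ge ks/\alpha^2$, so $N\beta^2(mq)^2\ge s/4\ge\Lambda/4$. Multiplying by $N\beta^2\ge\Lambda$ proves (10).

Let $d_w=\lceil8\log_2X\rceil$. By a volume argument, the unit ball of $\mathbb R^{d_w}$ contains a $\frac12$-separated set $\mathcal W$ of $2^{d_w}$ *names*. Let $\mathcal V$ be the set of centers of the $J^{k_0}$ equal subcubes of $[-\frac12,\frac12]^{k_0}$. We will use that a ball of radius $a\sqrt{k_0}$ in $\mathbb R^{k_0}$ has volume at most $(a\sqrt{2\pi e})^{k_0}$.

**Step 2: The random instance.** For each level $t\in[H]$, draw independent uniform secrets $\mu_t\in[-\frac12,\frac12]^{k_0}$ and $w_t\in\mathcal W$. Let $u_t\in\mathcal V$ be nearest to $\mu_t$, so that $\|\mu_t-u_t\|\le\sqrt{k_0}/(2J)$. Given the secrets, generate data independently for three groups of $N_0$ clients.

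- Each *signal client* has $m$ draws $z=(z_1,\dots,z_H)$ from $\mathcal P_{q,\beta(\mu_1,\dots,\mu_H)}$.
- The *pointer clients* share one table per level. It marks each pair in $\mathcal V\times\mathcal W$ independently with probability $40^{-k_0}/|\mathcal W|$, except that the planted pair $(u_t,w_t)$ is always marked. Let $\mathcal I_t$ consist of the marked pairs $(u,w)$ for which no other marked pair has its grid point within $4\sqrt{k_0}/J$ of $u$.
- Each *checking client* has its own table $A_t:\mathcal W\to\{\pm1\}$ per level. The entries are independent and uniform, except for the planted entry $A_t(w_t)=1$. An entry equal to $1$ counts as marked.

Fix a smooth odd function $\varphi$ with $\varphi(a)=a$ on $[-1,1]$, $|\varphi|\le2$, $0\le\varphi'\le1$ and $\varphi''$ bounded. Considering $|a|\le1$ and $|a|>1$ separately shows that
$$|\varphi(a)-c\varphi'(a)|\ge\tfrac13|\varphi(a)-c|\qquad(|c|\le\tfrac12).\tag{11}$$
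Fix a smooth $\psi$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and has $\psi'<0$ on $(1,2)$. Put $\Omega(a)=\int_0^a\varphi$ and $\rho(y)=\sqrt{1+\|y\|^2}$.

The variables form blocks $x\in\mathbb R^{k_0}$, $y_t\in\mathbb R^{d_w}$ and $\tau_t\in\mathbb R$. With $\kappa=\lceil\log_2H\rceil$, define
$$\phi(x)_j=\frac{\varphi(\sqrt{k_0}x_j)}{\sqrt{k_0}},\qquad b_t=\psi(10\tau_t-1)^\kappa,\qquad\pi_t=b_t\,\psi\Big(2\sum_{j<t}b_j\Big).$$
The function $\pi_t$ and its derivatives vanish unless $\sum_{j<t}b_j<1$. Over such indices the $b_t$ sum to at most $2$. Since $\psi^{\kappa-2}\le4\psi^\kappa+4/H$, we have $|b_t'|+|b_t''|\lesssim b_t+1/H$. Therefore
$$\sum_t\big(\pi_t+\|\nabla\pi_t\|_1+\|\nabla^2\pi_t\|\big)\lesssim1.\tag{12}$$

Before scaling, the three groups have the losses
$$f^{\rm sig}=-\sum_t\pi_t\frac{\langle z_t,\phi(x)\rangle}{\beta q\sqrt{k_0}},$$
$$f^{\rm ptr}=\frac1{k_0}\sum_j\Omega(\sqrt{k_0}x_j)+\gamma\sum_t\Big[\rho(y_t)+\pi_t\!\!\sum_{(u,w)\in\mathcal I_t}\!\!\psi\Big(J\Big\|\phi(x)-\frac u{\sqrt{k_0}}\Big\|\Big)\big(\rho(y_t-w)-\rho(y_t)\big)\Big],$$
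$$f^{\rm chk}=\Gamma\sum_t\Big[\Omega(\tau_t)-\frac{3+\varphi(\tau_t)}2\sum_{w\in\mathcal W}A_t(w)\,\psi(10\|y_t-w\|)\Big].$$
In each inner sum, the bumps have disjoint supports. Let $\Phi$ be the sum of the three group averages. Step 3 fixes a small constant $\gamma$, then a large $\Gamma\lesssim1$, and then a small $c_0\gtrsim1$.

Write bars for group averages. Call the instance *regular* if, for every $t$,
$$\|\bar z_t/(\beta q)-\mu_t\|_\infty\le c_0,\qquad(u_t,w_t)\in\mathcal I_t,\qquad|\bar A_t(w)|\le c_0\ \text{ for all }w\ne w_t.$$
At most $(4.5\sqrt{2\pi e})^{k_0}\le19^{k_0}$ grid points lie within $4\sqrt{k_0}/J$ of $u_t$. By the Bernstein and Hoeffding inequalities, regularity fails with probability at most
$$2Hk_0e^{-c_0^2N_0\beta^2mq/4}+H(19/40)^{k_0}+2H|\mathcal W|e^{-c_0^2N_0/2}.$$
By (6) and (10), this is at most $0.1$ for large $K$.

**Step 3: Stationary points contain every name.** Suppose the instance is regular and $\|\nabla\Phi\|\le c_0$. We claim that $\|y_t-w_t\|<1/5$ for all $t$.

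Obtain $\Phi^\circ$ from $\Phi$ by replacing $\bar z_t/(\beta q)$ with $\mu_t$ and $\bar A_t(w)$ with $\mathbf 1\{w=w_t\}$. By (12), every block of $\nabla\Phi^\circ$ has norm at most some $\varepsilon_0\lesssim\Gamma c_0$. We choose $c_0$ so that $\varepsilon_0\le\gamma/20$. The terms of $\Phi^\circ$ without the factor $\Gamma$ contribute $\lesssim1$ to each block, uniformly in $\Gamma$.

Let $\chi_t=\psi(10\|y_t-w_t\|)$. The $\tau_t$ block, together with (11), and the $y_t$ block give respectively
$$|\varphi(\tau_t)-\chi_t/2|\lesssim1/\Gamma,\qquad\|\nabla\chi_t\|\lesssim1/\Gamma.$$
For large $\Gamma$, the second bound excludes $\chi_t\in[\frac14,\frac34]$. The first then leaves two possibilities:

- $\chi_t>\frac34$ and $\tau_t>0.3$, so $b_t=0$;
- $\chi_t<\frac14$ and $\tau_t<0.2$, so $b_t=1$.

Suppose the second occurs, and let $t$ be the first such level. Then $\pi_t=1$ and all other $\pi_j$ vanish. The $x$ block and (11) give
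$$\|\phi(x)-\mu_t/\sqrt{k_0}\|\le3\varepsilon_0+O(\gamma J)\le1/(2J)$$
for small $\gamma$. So the bump of $(u_t,w_t)$ equals $1$. The $y_t$ block of $\nabla\Phi^\circ$ is then
$$\gamma\nabla\rho(y_t-w_t)-\tfrac\Gamma2\big(3+\varphi(\tau_t)\big)\nabla\chi_t.$$
Both $\nabla\rho(y_t-w_t)$ and $-\nabla\chi_t$ are nonnegative multiples of $y_t-w_t$. Since $\|y_t-w_t\|>1/10$, the block has norm at least $\gamma/11>\varepsilon_0$, a contradiction. Thus every $\chi_t>\frac34$, which proves the claim.

**Step 4: Scaling.** By (6), $H(d_w+1)\le s_0$, and clearly $k_0+s_0\le d$. Define $(x,y,\tau)=R\theta$ as follows. The block $x$ is the first $k_0$ coordinates of $\theta$. The blocks $(y,\tau)$ are obtained from the next $s_0$ coordinates by $H(d_w+1)$ rows of an orthogonal matrix with entries bounded by $\sqrt{2/s_0}$, such as the discrete Hartley matrix. The rows of $R$ are orthonormal.

Turn each loss $f$ into
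$$l(\theta)=c_1\frac{\alpha^2}{\nu}f\Big(\frac{\nu R\theta}{\alpha}\Big).$$
Signal clients repeat each draw $n_0$ times. Pointer and checking clients repeat their loss $mn_0$ times. All other samples have zero loss. Then $F$ is the same rescaling of $\omega\Phi$, where $\omega=N_0mn_0/(Nn)\in[\frac1{10},\frac13]$.

The following bounds hold for every outcome, by (12).

- The vector $\alpha\nabla_xf^{\rm sig}$ has $\ell_\infty$ norm $\lesssim s/(qk)\le1$ and $\ell_1$ norm $\lesssim s$.
- The entries of $\alpha\nabla_xf^{\rm ptr}$ are $\lesssim\alpha/\sqrt k\le s/k$.
- For all three losses, $\alpha\|\nabla_{y,\tau}f\|_1\lesssim\alpha/\beta+\alpha H\lesssim\sqrt s$. Under $R^{\mathsf T}$, this part becomes $s_0$ entries of size $\lesssim1$.

So Assumption 1 always holds for a small $c_1\gtrsim1$.

On a regular instance, $\Phi(0)-\inf\Phi\lesssim H$. We also have $\|\nabla^2\Phi\|\lesssim1$, for the following reasons. The terms without $\pi_t$ have bounded block-diagonal Hessians. Each function of $\phi(x)$ in $\Phi$ has a bounded Hessian and partial derivatives $O(k_0^{-1/2})$, so its composition with $\phi$ has a bounded Hessian. The products with $\pi_t$ are then controlled by (12).

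Thus Assumption 2 holds on regular instances for a small $c_1\gtrsim1$. Moreover $\|\nabla F\|=\omega c_1\alpha\|\nabla\Phi\|$.

**Step 5: Some level receives little information.** Fix the secrets and the public coins. The probability of reaching a node of the protocol tree is a product over clients of $[0,1]$-valued functions of their data. So the signal clients' draws stay independent given the transcript, and their conditional scores are orthogonal.

Let $\mathcal F_t$ be the second moment of the conditional expectation, given the transcript, of the total score of the signal draws with respect to $\mu_t$. Apply (9) to each signal client with $d'=Hk_0\le d^2$, and use (5):
$$\sum_t\mathcal F_t\le N\beta^2\cdot\frac{432s^2}{V(k)}=\frac{432k\nu\Delta}{\alpha^2}\le\frac{Hk_0}{100}.$$
Choose a level $t$ with $\mathbb E\mathcal F_t\le k_0/100$.

**Step 6: Its name stays hidden.** Condition on the public coins and the secrets of the other levels, and drop the index $t$. Let $\mathcal F$ be the conditional mean of $\mathcal F_t$. Let $P$ be the true law, and let $Q$ be the law in which nothing is planted in the tables of this level. Under $Q$, the name $w$ is independent of the run.

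Index the $N_0+1\le N$ tables of this level by $a$. Integrating out the other levels, a node $v$ is reached with probabilities
$$Q(v\mid\mu)=L_v(\mu)\prod_a\mathbb Ef_{a,v},\qquad P(v\mid\mu,w)=L_v(\mu)\prod_a\mathbb E[f_{a,v}\mid\text{planted entry marked}].$$
Here $f_{a,v}\in[0,1]$ is a function of table $a$, and expectations use the unplanted law. The factor $L_v\in[0,1]$ is a polynomial in $\mu$. It is positive on the cube unless it vanishes identically, and we discard nodes of the latter kind.

The vector $\Psi_v=\nabla\ln L_v(\mu)$ is the conditional score at $v$. It is a martingale along the run, and $\|\Psi_v\|^2\le X^2$.

*Few entries are exposed.* Call $v$ *rare* if some $\mathbb Ef_{a,v}<e^{-X}$. At any other node, call an entry of table $a$ *exposed* if
$$\mathbb E[f_{a,v}\mid\text{entry marked}]<\Big(1-\frac1{4N}\Big)\mathbb Ef_{a,v}.$$
Reweighting the table's law by $f_{a,v}$ gives a measure of relative entropy at most $X$. If entries are marked with probability $p$, each exposed entry has marginal relative entropy at least $p/(32N^2)$. Relative entropy to a product measure is superadditive, so at most $X^3/p$ entries are exposed.

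Call $v$ *safe* if it is not rare and no planted entry is exposed there. At a safe node,
$$P(v\mid\mu,w)\ge\tfrac34Q(v\mid\mu).\tag{13}$$

*A stopping rule.* Let $\mathcal U_v$ contain the grid points of the pointer entries exposed at the children of $v$. It is empty at leaves, and
$$|\mathcal U_v|\le2X^3\,40^{k_0}|\mathcal W|\le100^{k_0}.$$
Draw an independent $G\sim\mathcal N(0,I_{k_0})$. Let $Y$ be the first node of the run with
$$\operatorname{dist}(\mu+G/J,\ \mathcal U_v)\le3\sqrt{k_0}/J,$$
or the final leaf if there is none.

Let $E_{\rm bad}$ be the event that $\|G\|>2\sqrt{k_0}$, or the run visits a rare node, or $w$ is exposed in a checking table during the run. The tree has depth at most $NB$, so
$$Q(E_{\rm bad})\le e^{-k_0/2}+2^{NB+1}e^{-X}+\frac{2N(NB+1)X^3}{|\mathcal W|}\le X^{-2}.$$
Outside $E_{\rm bad}$, the node $Y$ is safe. Indeed, nothing is exposed at the root, and if $(u,w)$ were exposed at a later $Y$, the rule would already have stopped at its parent. By (13) and optional stopping,
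$$\mathbb E_Q\|\Psi_Y\|^2\le\tfrac43\mathbb E_P\|\Psi_Y\|^2+1\le\tfrac43\mathcal F+1.\tag{14}$$

*The rule seldom stops early.* We have $Q(Y=v\mid\mu)=Q(v\mid\mu)\zeta_v(\mu)$, where $\zeta_v$ is the probability over $G$ that the rule selects $v$ on a path through $v$. Conditioning a standard Gaussian on an event of probability $\zeta$ moves its mean by at most $\sqrt{2\ln(1/\zeta)}$. Hence
$$\|\nabla\ln\zeta_v\|^2\le2J^2\ln(1/\zeta_v).$$
The $\zeta_v$ sum to one along each complete path, so $\mathbb E_Q\ln(1/\zeta_Y)\le\ln(NB+1)\le\ln X$.

The uniform measure on the unit cube satisfies $\operatorname{Ent}(f)\le\int\|\nabla f\|^2/f$ for smooth positive $f$. This follows from the Gaussian logarithmic Sobolev inequality [21], because the normal distribution function is $1$-Lipschitz. Apply it to each $Q(Y=v\mid\cdot)$, sum over $v$, and use (14):
$$I_Q(\mu;Y)\le\tfrac83\mathcal F+2+4J^2\ln X.$$

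Let $E_{\rm near}=\{\operatorname{dist}(\mu,\mathcal U_Y)\le5\sqrt{k_0}/J\}$. For a fixed node, the corresponding set of $\mu$ has volume at most $(500\sqrt{2\pi e}/J)^{k_0}\le e^{-k_0}$. Fano's inequality therefore gives
$$k_0\,Q(E_{\rm near})\le I_Q(\mu;Y)+\ln2.$$

Outside $E_{\rm bad}\cup E_{\rm near}$, the node $Y$ is a safe leaf. Let $\hat w$ be the name nearest to the $y_t$ block of $\nu R\hat\theta/\alpha$. Then $Q(\hat w=w)=1/|\mathcal W|$. By (13) and $k_0\ge\Lambda/6$, for large $K$,
$$P(\hat w\ne w)\ge\tfrac34\big(0.99-3\mathcal F/k_0\big).$$
Averaging over the conditioning gives $P(\hat w\ne w)\ge0.72$.

With probability at least $0.6$, the instance is therefore regular and $\hat w\ne w$. On this event, Steps 3 and 4 give $\|\nabla F(\hat\theta)\|\ge\omega c_0c_1\alpha\gtrsim\alpha$. Hence some regular instance has $\mathbb E\|\nabla F(\hat\theta)\|^2\gtrsim\alpha^2$, which is at least $\alpha^2/\Lambda$ for large $K$. ∎
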